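# Approximate Imitation in Finite-Length Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one extensive-form game can almost imitate another without imitating it exactly. For $n$-player games of perfect recall with countable action sets, it cannot. If every distribution of play in the first game is matched by the second with total variation error below $4^{-n}$, then every such distribution is matched exactly. The threshold depends neither on the length of the game nor on the number of actions, and it is sharp up to a factor $1+o(1)$. Every failure of imitation is exposed by a profile in which each player tosses at most one fair coin. Order $16^n$ plays of that profile suffice to detect the failure, and in some games no profile does better. With constant action sets, the threshold rises to order $2^{-n}$ when the true game has exact information, and to the sharp constant $1/3$ when both games do. With a continuum of actions there is no positive threshold, even for two players.

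**Keywords:** observational imitation, information structure, perfect recall, deficiency, Bayesian network

## 1 Introduction

This paper asks how closely one game can reproduce the play of another when it cannot do so exactly. Penalva-Zuasti and Ryall (2003), hereafter PR, say that $\Gamma'$ *observationally imitates* $\Gamma$ if every distribution on action profiles that can arise in $\Gamma$ can also arise in $\Gamma'$. An outsider who watches $\Gamma$ being played can then never rule out $\Gamma'$.

An outsider with finite data, however, cannot see small differences between distributions. For her, a game that imitates the truth up to a tiny error is as hard to reject as an exact imitator. Long games offer many ways to alter an information structure slightly, so one might expect such near-imitators to be common.

The first part of the paper shows that the possibility of near-imitation is governed by the number of players. We define the *deficiency* of $\Gamma'$ relative to $\Gamma$ as its worst-case error in reproducing the play of $\Gamma$. With $n$ players and countably many actions, the deficiency is either zero or at least $4^{-n}$. In a two-player game of any length, for example, an imitator whose error always stays below six percent is an exact imitator. The bound is asymptotically exact.

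PR raise the prospect of an econometric test of game structure. Our argument yields a test whose required sample size, under suitably chosen play, is of order $16^n$ whatever the size of the game. We show that this order cannot be improved. We also determine the thresholds for PR's games of *exact information*, in which each earlier move is either seen or not seen.

The second part of the paper turns to a continuum of actions, which PR also allow. Here the answer reverses. We give two-player market games whose deficiency is positive but as small as desired.

Section 2 develops the intuition and Section 3 sets out the model. Sections 4 and 5 state the results for countable and continuous actions, respectively. Section 6 discusses earlier work. Appendix A records the published results that we use, and Appendix B contains the proofs.

## 2 Examples and Intuition

Suppose $k$ voters simultaneously vote yes or no, after which a judge chooses one of two rulings. In $\Gamma^A$, the judge sees all the votes. In $\Gamma^B$ she also sees them, except that she cannot tell a unanimous yes from a unanimous no.

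The game $\Gamma^B$ does not imitate $\Gamma^A$, since only in $\Gamma^A$ can the judge treat the two unanimous votes differently. But it comes close. If voter $i$ says yes with probability $p_i$, the unanimous votes have probabilities $P$ and $Q$ with

$$PQ=\prod_{i=1}^k p_i(1-p_i)\le 4^{-k}.$$

Let the judge in $\Gamma^B$ respond to unanimity as her counterpart responds to the likelier unanimous vote. The resulting error is at most $\min(P,Q)\le 2^{-k}$.

Now suppose that one player casts all $k$ votes and remembers them. She can toss a single coin to choose between the two unanimous votes. If the judge in $\Gamma^A$ responds differently to them, the joint probabilities of vote and ruling are

$$\begin{pmatrix}1/2&0\\0&1/2\end{pmatrix}.$$

This table has determinant $1/4$, whereas in $\Gamma^B$ its rows are always proportional. The discrepancy no longer shrinks with $k$.

Near-imitation in the first case relied on the inability of separate players to coordinate their randomization. We show below that a single coin per player always suffices to expose a failure of imitation. We also show that less transparent information structures can push the error well below $2^{-k}$.

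## 3 The model

### 3.1 Extensive-form games

We use the setting of PR. There are players $N=\{1,\dots,n\}$ and finitely many moves. The moves are made in a fixed order, each by a fixed owner. Move $r$ has action set $A_r$, and a *history* at $r$ lists the actions taken before it. The histories at $r$ are partitioned into information sets. The set of feasible actions is nonempty and is the same throughout each information set.

All games have perfect recall. Payoffs play no role. As in PR's examples, Nature counts as a player whose strategy is unrestricted.

Let $\mathbf A$ be the set of feasible action profiles, or *outcomes*. Whenever two games are compared, they are *outcome compatible*: they have the same players, moves, owners and outcomes. They may differ in the order of moves and in information. Except in Section 5, action sets are finite or countably infinite.

A game has *constant action sets* if $\mathbf A=\prod_r A_r$ and every $A_r$ has at least two elements. Such a game has *exact information* if the owner of each move $r$ observes precisely the actions at a fixed set $\Pi_r$ of earlier moves. Its influence opportunity diagram (IOD) is then the directed acyclic graph with an arrow $s\to r$ for each $s\in\Pi_r$.

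### 3.2 Empirical distributions

A behavior strategy profile $\theta$ induces an *empirical distribution* $m_\theta$ on $\mathbf A$. Let $\mathcal M(\Gamma)$ be the set of these distributions. Then $\Gamma'$ imitates $\Gamma$, written $\Gamma\preceq\Gamma'$, when $\mathcal M(\Gamma)\subseteq\mathcal M(\Gamma')$.

Take distinct histories $h_0,h_1$ in one information set of $\Gamma'$, and an action $b$ that is feasible there. Let $E_{i0}$ be the event that $h_i$ occurs and is followed by $b$. Let $E_{i1}$ be the event that $h_i$ occurs and is followed by another action. We call these four disjoint subsets of $\mathbf A$ a *table* $E$ of $\Gamma'$, and put

$$D_E(m)=m(E_{00})m(E_{11})-m(E_{01})m(E_{10}).$$

**Lemma 1** *A distribution $m$ on $\mathbf A$ belongs to $\mathcal M(\Gamma')$ if and only if $D_E(m)=0$ for every table $E$ of $\Gamma'$.*

For positive distributions on finite trees, this is due to Duarte and Görgen (2020).

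### 3.3 Approximate imitation

Let $d(m,m')=\sup_F|m(F)-m'(F)|$ denote total variation distance.

**Definition 1** *The* deficiency *of $\Gamma'$ relative to $\Gamma$ is*

$$\delta(\Gamma,\Gamma')=\sup_{m\in\mathcal M(\Gamma)}\ \inf_{m'\in\mathcal M(\Gamma')}d(m,m').$$

The name is borrowed from Le Cam's (1964) approximate comparison of experiments.

**Definition 2** *In a* one-coin profile, *each player independently tosses a fair coin to choose between two pure strategies, which may coincide.*

Such a profile is equivalent to a behavior strategy profile, as in Kuhn (1953). The player follows both pure strategies until they first disagree, tosses the coin there, and follows the selected strategy afterward. Perfect recall tells her at each information set whether the toss has occurred and how it fell.

## 4 Assessing approximate imitation

### 4.1 The gap

Our first result places no restriction on the information partitions or the feasible action sets.

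**Proposition 1** *For $n$-player games $\Gamma$ and $\Gamma'$, the following are equivalent:*

1. *$\Gamma\preceq\Gamma'$;*
2. *every one-coin profile of $\Gamma$ has its empirical distribution in $\mathcal M(\Gamma')$;*
3. *$\delta(\Gamma,\Gamma')<4^{-n}$.*

PR's causal Nash equilibrium requires each player's beliefs to be supported on imitators of the true game. That requirement therefore tolerates a fixed amount of error.

**Corollary 1** *The set of causal Nash equilibria of $\Gamma$ is unchanged if this requirement is relaxed to admit all games $\Gamma'$ with $\delta(\Gamma,\Gamma')<4^{-n}$.*

Let $\gamma_n$ be the infimum of $\delta(\Gamma,\Gamma')$ over $n$-player pairs with $\Gamma\not\preceq\Gamma'$. Proposition 1 gives $\gamma_n\ge4^{-n}$. Both the exponent and the leading constant are correct.

**Proposition 2** *Let $n=k_1+k_2$ with $k_1,k_2\ge2$. There are finite $n$-player games with*

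$$0<\delta(\Gamma,\Gamma')\le\frac{1}{2^n(2^{k_1}-2)(2^{k_2}-2)}.$$

*Hence $\gamma_n=\bigl(1+O(2^{-n/2})\bigr)4^{-n}$. In these games, $\Gamma'$ reproduces every profile of $\Gamma$ in which at least one player uses a pure strategy.*

Thus all $n$ coins may be needed.

### 4.2 Testing for imitation

Suppose an outsider observes $L$ independent plays and wishes to test whether they come from $\Gamma'$. Let $\hat m$ be the distribution of observed frequencies, and define

$$V(\hat m)=\sup_E|D_E(\hat m)|,$$

where $E$ ranges over the tables of $\Gamma'$. She rejects $\Gamma'$ when $V(\hat m)\ge4^{-n}/2$. This requires no knowledge of the true game or of the strategies in use.

**Proposition 3** *Let $0<\eta<1$ and $L\ge32\cdot16^n\ln(2/\eta)$. Under any profile of $\Gamma'$, the test rejects with probability at most $\eta$. Under any one-coin profile of an $n$-player game $\Gamma$ that $\Gamma'$ cannot reproduce, it rejects with probability at least $1-\eta$.*

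By Proposition 1, a profile of the second kind exists whenever $\Gamma\not\preceq\Gamma'$. In the worst case, no other choice of profile or test improves the order of the sample size.

**Proposition 4** *For $n\ge6$, there are $n$-player games $\Gamma\not\preceq\Gamma'$ with one binary move per player, constant action sets, and $\Gamma'$ of exact information, such that:*

1. *$\delta(\Gamma,\Gamma')\le\frac12(2^{n-3}-4)^{-2}$;*
2. *if a test on $L$ independent plays rejects with probability at most $\eta$ under every profile of $\Gamma'$, and with probability at least $1-\eta$ under some profile of $\Gamma$, then*

$$L\ge(2^{n-3}-4)^4\ln\frac1{4\eta}.$$

### 4.3 Games of exact information

PR's graphical tests assume exact information in the imitating game. Proposition 4 shows that this assumption leaves the order of the gap unchanged. Exact information in the true game does widen it.

**Proposition 5** *Let $\Gamma\not\preceq\Gamma'$ be $n$-player games with constant action sets, and let $\Gamma$ have exact information. Then $\delta(\Gamma,\Gamma')\ge2^{-n-2}$. For each $n\ge2$, some such pair has $\delta(\Gamma,\Gamma')\le2^{-n+1}$.*

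When both games have exact information, the gap no longer vanishes as players are added.

**Proposition 6** *Let $\Gamma\not\preceq\Gamma'$ both have constant action sets and exact information. Then $\delta(\Gamma,\Gamma')\ge1/3$. For each $n\ge3$, some such $n$-player pair has*

$$\delta(\Gamma,\Gamma')\le\tfrac13+2^{-q/2},\qquad q=\lfloor(n-1)/2\rfloor.$$

Every directed acyclic graph is the IOD of a game with one move per player. Proposition 6 is therefore also a statement about discrete Bayesian networks. If the worst-case error of one network in approximating the distributions of another is below $1/3$, then that error is zero, and $1/3$ is the largest constant with this property.

For constant action sets, the infimum of the positive deficiencies is as follows.

| | $\Gamma'$ of exact information | $\Gamma'$ arbitrary |
|---|---|---|
| $\Gamma$ of exact information | $1/3+o(1)$ | $\Theta(2^{-n})$ |
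| $\Gamma$ arbitrary | $\Theta(4^{-n})$ | $\Theta(4^{-n})$ |

## 5 Imitation with a continuum of actions

Fix $\varepsilon>0$ and consider a market with one seller and one buyer. A market outcome is a pair $z=(p,q)\in\mathbb R^2$, giving price and quantity as deviations from a benchmark. Strategies are now Borel measurable.

In $\Gamma_\varepsilon$, the seller chooses a slope $x\in\{0,1\}$ and then an intercept $\alpha\in\mathbb R$. Without seeing these, the buyer chooses a slope $y\in\{0,1\}$ and then an intercept $\beta\in\mathbb R$. Finally, the seller learns all these choices and must announce the unique solution $z$ of

$$p-\varepsilon xq=\alpha,\qquad q+\varepsilon yp=\beta.\tag{1}$$

In $\Gamma'_\varepsilon$, the seller begins by publicly announcing any $z$. Both players then choose their slopes simultaneously. Finally, with all earlier actions observed, they must name the intercepts given by (1).

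The two games are outcome compatible and have perfect recall. In both, every earlier move is either fully observed or not observed.

**Proposition 7** *The game $\Gamma'_\varepsilon$ reproduces every profile of $\Gamma_\varepsilon$ that uses only countably many intercepts. Nevertheless,*

$$0<\delta(\Gamma_\varepsilon,\Gamma'_\varepsilon)\le\varepsilon^2/2.$$

Both the gap and the one-coin criterion therefore fail, already with two players. The lack of exact imitation is a Jacobian effect that Spirtes (1995) found in essentially the system (1). The new part is the upper bound, which holds for all strategies, including singular ones.

## 6 Discussion

The exact comparison of these models has a substantial literature. Penalva and Ryall (2008) develop necessary conditions for the empirical equivalence of general game forms. Chickering (2002) characterizes inclusion between Bayesian networks. The empirical distributions of a finite game form a staged tree model, and equality of such models is characterized by Görgen and Smith (2018) and by Duarte, Marigliano and Sturmfels (2021). These results do not bound the distance between models that fail to be nested. To our knowledge, the thresholds above are new.

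The closest antecedents of our method are Miklau and Suciu (2007) and Garrabrant (2021). They use multilinear polynomials to characterize when functions of independent inputs are independent, or conditionally independent, under every product distribution. We adopt that polynomial viewpoint. Perfect recall lets us treat a player's whole strategy as one input, which removes the size of the game from the bounds.

The use of an active path and of parity distributions in Lemma 4 comes from completeness proofs for $d$-separation (Geiger and Pearl, 1990; Meek, 1995). We add the count of coins by owner and the resulting distance bounds. Kenig (2021) studies a complementary question: how errors propagate when a conditional independence does follow from a network. For the discrete side of Proposition 7, see the work on feedback systems by Pearl and Dechter (1996) and the qualification by Neal (2000).

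Like imitation itself, deficiency concerns all strategy profiles. Our results say that a revealing profile exists, not that equilibrium play will select it. This is also why Proposition 3 escapes the dependence on alphabet size found in general tests of conditional independence (Canonne et al., 2018). Finally, the market in Section 5 combines continuous actions with forced moves. We have not treated continuous action sets that are constant.

## A Graphical and statistical background

A *path* in a directed acyclic graph is a sequence of distinct vertices in which consecutive vertices are joined by an arrow in either direction. An interior vertex is a *collider* if both of its path arrows point into it. A path with endpoints outside $C$ is *active* given $C$ if every collider is in $C$ or has a descendant in $C$, and no other vertex of the path is in $C$. For disjoint sets $\{r\}$, $U$ and $C$, we say that $C$ *$d$-separates* $r$ from $U$ if no path from $r$ to $U$ is active given $C$.

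**Theorem 1** (Geiger, Verma and Pearl, 1990) *If a distribution factors according to a directed acyclic graph in which $C$ $d$-separates $r$ from $U$, then $a_r$ is independent of $a_U$ given $a_C$.*

**Theorem 2** (Massart, 1990) *Let $\hat F$ be the empirical distribution function of $L$ independent draws from a distribution function $F$ on $\mathbb R$. For $s>0$,*

$$\Pr\bigl(\sup|\hat F-F|\ge s\bigr)\le2e^{-2Ls^2}.$$

Write $\chi^2(m,m')=\sum_a(m(a)-m'(a))^2/m'(a)$, with $0/0=0$. The second assertion below combines the Bretagnolle–Huber inequality with the bound of Kullback–Leibler divergence by $\chi^2$.

**Theorem 3** (see Tsybakov, 2009, Section 2.4) *We have $d(m,m')\le\frac12\sqrt{\chi^2(m,m')}$. For any test between $m$ and $m'$ based on $L$ independent draws, the two error probabilities sum to at least $\frac12e^{-L\chi^2(m,m')}$.*

## B Proofs

### B.1 Preliminary results

We use three elementary facts.

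**(F1)** Let $B$ be a nonnegative $2\times2$ matrix with total mass $w>0$, row sums $r_i$ and column sums $c_j$. Put $\bar B_{ij}=r_ic_j/w$. Each entry of $B-\bar B$ equals $\pm\det B/w$, with two of each sign. Hence

$$\sum_{i,j}(B_{ij}-\bar B_{ij})^+=\frac{2|\det B|}{w},\qquad \sum_{i,j}\frac{(B_{ij}-\bar B_{ij})^2}{\bar B_{ij}}=\frac{w(\det B)^2}{r_0r_1c_0c_1}.$$

Both sums are zero when $\det B=0$.

**(F2)** Consider $k$ independent binary votes, and let $P,Q$ be the probabilities of the two unanimous profiles. The probabilities of any profile and its complement have product $PQ\le4^{-k}$. By the arithmetic–geometric mean inequality, a set of $s$ profiles that is closed under complementation has probability at least $s\sqrt{PQ}$.

**(F3)** Suppose we replace a marginal of $m$ and retain the conditional distribution of the other coordinates, choosing it arbitrarily where it is undefined. Then $d$ and $\chi^2$ between the old and new distributions equal their values between the old and new marginals.

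**Lemma 2** *For every table $E$, $|D_E(m)-D_E(m')|\le d(m,m')$.*

*Proof.* Put $m_\lambda=(1-\lambda)m+\lambda m'$. The derivative of $D_E(m_\lambda)$ is $\sum_a g(a)(m'(a)-m(a))$. Here $g$ is zero off the table, and on its four cells takes the values

$$m_\lambda(E_{11}),\quad -m_\lambda(E_{10}),\quad -m_\lambda(E_{01}),\quad m_\lambda(E_{00}).$$

The cells are disjoint, so $\max g-\min g\le1$. The derivative is therefore at most $d(m,m')$ in absolute value. ∎

**Lemma 3** *If $D_E(m_\theta)\ne0$ for some profile $\theta$ of $\Gamma$, then the same holds for some one-coin profile.*

*Proof.* Let $a(s)$ be the outcome of a pure profile $s$. Define

$$K(s,s')=\mathbf 1[a(s)\in E_{00},\,a(s')\in E_{11}]-\mathbf 1[a(s)\in E_{01},\,a(s')\in E_{10}].$$

Draw $s$ by selecting an action independently at every information set according to $\theta$. Then $a(s)$ has distribution $m_\theta$. If $s'$ is an independent copy of $s$, we have $D_E(m_\theta)=\mathbb E K(s,s')$.

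For $W\subseteq N$, let $s^W$ be the profile in which players in $W$ follow $s'$ and the others follow $s$. The pair $(s^W,s^{N\setminus W})$ has the same distribution as $(s,s')$. Therefore

$$2^nD_E(m_\theta)=\mathbb E\sum_{W\subseteq N}K(s^W,s^{N\setminus W}).\tag{2}$$

Fix $s,s'$ for which the sum in (2) is nonzero.

Let each player $i$ independently follow $s'_i$ with probability $p_i$, and $s_i$ otherwise. The resulting value of $D_E$ is a polynomial $R(p)$ of degree at most two in each $p_i$. With $p_i=\lambda_i/(1+\lambda_i)$,

$$R(p)\prod_i(1+\lambda_i)^2=\sum_{W,W'\subseteq N}K(s^W,s^{W'})\prod_{i\in W}\lambda_i\prod_{i\in W'}\lambda_i.$$

The coefficient of $\lambda_1\cdots\lambda_n$ on the right is the nonzero sum in (2). So $R$ is not the zero polynomial. Having degree at most two in each variable, it is nonzero somewhere on $\{0,\frac12,1\}^n$. Every point of this grid describes a one-coin profile. ∎

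**Lemma 4** *Let $\Gamma$ have $n$ players, constant action sets and exact information. Let $\{r\}$, $U$ and $C$ be disjoint sets of moves such that $C$ does not $d$-separate $r$ from $U$ in its IOD. At each move, name any two actions $0$ and $1$. Then there are $j\in U$ and a strategy profile with the following properties.*

1. *Given any value of $a_C$ of positive probability, $(a_j,a_r)$ is uniform on two pairs that differ in both coordinates. When $a_C=\mathbf 0$, these are $(0,0)$ and $(1,1)$.*
2. *The events $\{a_C=\mathbf0,a_U=\mathbf0,a_r=0\}$ and $\{a_C=\mathbf0,a_U=\mathbf1,a_r=1\}$ each have probability at least $2^{-n-1}$.*

*Proof.* Let $\ell(v)$ be the length of a shortest directed path from $v$ to $C$. Among active paths from $r$ to $U$, choose $\pi$ to minimize

$$\Phi(\pi)=\sum_{c\text{ a collider of }\pi}(1+\ell(c)),$$

breaking ties in favor of fewer vertices. Its last vertex $j$ is its only vertex in $U$, since otherwise we could truncate it. For each collider $c$, fix a shortest directed path from $c$ to $C$, called its *tail*. Only the last vertex of a tail lies in $C$. We proceed in steps.

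1. *The tail of $c$ meets $\pi$ only at $c$.* Otherwise, let $v$ be its first other vertex on $\pi$. Replace the part of $\pi$ between $c$ and $v$ by the part of the tail between them. Now $c$ and the new interior vertices are non-colliders outside $C$. If $v$ is a collider of the new path, then $\ell(v)<\ell(c)$. If it is not, then it was not a collider of $\pi$ either, so $v\notin C$. The new path is active and has smaller $\Phi$, a contradiction.

2. *Distinct tails are disjoint.* Otherwise, let $v$ be the first vertex on the tail of $c$ that lies on the tail of $c'$. By step 1, $v$ is not on $\pi$. Replace the part of $\pi$ between $c$ and $c'$ by $c\to\cdots\to v\leftarrow\cdots\leftarrow c'$. This gives an active path with smaller $\Phi$.

3. *Tails avoid $U$.* Otherwise, follow $\pi$ from $r$ to $c$, and then follow the tail of $c$ until it reaches $U$. This is again an active path with smaller $\Phi$.

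4. *Owners of the sources.* Deleting the $q$ colliders divides $\pi$ into $q+1$ nonempty stretches. Each stretch has exactly one *source*, a vertex with no incoming path arrow. Call the sources $u_0,\dots,u_q$, in order from $r$.

   An arrow between two sources would give an active shortcut that omits a collider and creates none. So would an arrow between $u_i$, $i<q$, and a vertex of $U$. Neither can therefore exist. By perfect recall, any two moves with the same owner are joined by an arrow. Hence $u_0,\dots,u_{q-1}$ have distinct owners, none of whom owns a move in $U$.

5. *The profile.* At $u_i$, play an independent fair bit $\xi_i$, and copy it along the arrows of its stretch. At each collider, play the sum modulo two of its two path neighbors, and copy that sum down the tail. Each player who owns moves in $U\setminus\{j\}$ plays a fresh fair bit at the first of them and repeats it at the others. All remaining moves play $0$. Steps 1–3 make these instructions consistent.

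Under this profile, $a_r=\xi_0$ and $a_j=\xi_q$. The vector $a_C$ reveals exactly the sums $\xi_{i-1}+\xi_i$ modulo two. It thus determines the $\xi_i$ up to a simultaneous flip, which proves the first property.

By step 4, at most $n+1$ bits are drawn. The two events in the second property occur when all bits are $0$ and when all bits are $1$, respectively. ∎

### B.2 Lemma 1

Under a profile of $\Gamma'$, action $b$ has the same probability after $h_0$ and $h_1$. So $D_E=0$.

Conversely, suppose all the determinants vanish at $m$. Within each information set, all histories of positive probability then have the same conditional distribution of the next action. This distribution is supported on feasible actions because $m$ is supported on $\mathbf A$. Use it as the behavior strategy at that information set, and choose arbitrarily at information sets of probability zero. By the chain rule, the resulting profile induces $m$. ∎

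### B.3 Proposition 1

Statement 1 implies $\delta=0$, and hence statement 3. Statement 2 implies statement 1 by Lemmas 1 and 3.

Suppose statement 2 fails at a one-coin profile with distribution $m$. Every event has $m$-probability equal to an integer multiple of $2^{-n}$. By Lemma 1, some $D_E(m)$ is nonzero, so

$$|D_E(m)|\ge4^{-n}.\tag{3}$$

Lemmas 1 and 2 give $d(m,m')\ge4^{-n}$ for all $m'\in\mathcal M(\Gamma')$. Thus statement 3 fails. ∎

### B.4 Proposition 2

Divide the players into two committees of sizes $k_1$ and $k_2$. In $\Gamma$, all players simultaneously vote yes or no. The votes become public, and three forced binary announcements follow.

- Player 1 announces $w=0$ if exactly one committee voted unanimously yes, and $w=1$ otherwise.
- Player 1 announces $x=1$ if and only if the first committee voted unanimously no.
- Player 2 announces $y=1$ if and only if the second committee voted unanimously no.

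In $\Gamma'$, the order is $w,x,y$, followed by the votes. An action is feasible when it can be completed to an outcome of $\Gamma$. Information is perfect, except that player 2 does not see $x$ when choosing $y$ after $w=1$. All four pairs $(x,y)$ are possible with $w=1$, so this is a valid information set. Both games have perfect recall.

By Lemma 1, $\mathcal M(\Gamma')$ consists of the distributions for which the matrix $B_{xy}=m(w=1,x,y)$ is singular.

Fix a profile of $\Gamma$ in which player $i$ votes yes with probability $p_i$. Let $P_c,Q_c,S_c$ be the probabilities that committee $c$ is unanimously for, unanimously against, and split. Then

$$B=\begin{pmatrix}P_1P_2+S_1S_2&S_1Q_2\\Q_1S_2&Q_1Q_2\end{pmatrix},\qquad \det B=P_1Q_1P_2Q_2=\prod_{i=1}^np_i(1-p_i).$$

So $\Gamma'$ fails to reproduce the profile exactly when every player randomizes. In particular, $\delta>0$ by Proposition 1.

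Suppose $\det B>0$. Put $\tau=\det B/(B_{00}+B_{10})$, and note that $\tau\le B_{11}$. Move mass $\tau$ from cell $(1,1)$ to any outcome in cell $(0,1)$. This makes the determinant zero, so the distance to $\mathcal M(\Gamma')$ is at most $\tau$.

By (F2), $S_c\ge(2^{k_c}-2)\sqrt{P_cQ_c}$. Therefore

$$\tau\le\frac{P_1Q_1P_2Q_2}{S_1S_2}\le\frac{\sqrt{P_1Q_1P_2Q_2}}{(2^{k_1}-2)(2^{k_2}-2)}\le\frac{2^{-n}}{(2^{k_1}-2)(2^{k_2}-2)}.$$

Taking $k_1=\lfloor n/2\rfloor$ gives the estimate for $\gamma_n$. ∎

### B.5 Proposition 3

Order each action set, and order $\mathbf A$ lexicographically according to the move order of $\Gamma'$. This countable linear order embeds in $\mathbb R$. The outcomes extending any history of $\Gamma'$, including a terminal one, form an interval.

Let $m$ be the true distribution and put $\rho=\sup|\hat F-F|$. Then $|\hat m(h)-m(h)|\le2\rho$ for every history $h$. For every table,

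$$D_E(m)=m(h_0b)\,m(h_1)-m(h_1b)\,m(h_0).$$

Regard this as a function of the four history probabilities. At every distribution, the absolute values of its partial derivatives sum to at most $2$. Integrating along the segment from $m$ to $\hat m$ gives $|V(\hat m)-V(m)|\le4\rho$.

By Theorem 2 and the choice of $L$, we have $\rho<4^{-n}/8$ with probability at least $1-\eta$. On this event, $|V(\hat m)-V(m)|<4^{-n}/2$. In the first case of the proposition, $V(m)=0$ by Lemma 1. In the second, $V(m)\ge4^{-n}$ by (3). ∎

### B.6 Proposition 4

There are $k=n-3$ committee members, two advisers and an executive. In $\Gamma$, the members choose votes $x\in\{0,1\}^k$ and the advisers choose $u,v\in\{0,1\}$, all simultaneously. The executive then chooses $e\in\{0,1\}$, observing only

$$f=\begin{cases}u&\text{if }x=\mathbf1,\\ v&\text{if }x=\mathbf0,\\ \mathbf1[x_1\ne x_2]&\text{otherwise.}\end{cases}$$

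In $\Gamma'$, the executive moves first. Each adviser observes only $e$. The members then move in turn, observing everything. Thus $\mathcal M(\Gamma')$ consists of all distributions under which $u$ and $v$ are independent given $e$.

Fix a profile of $\Gamma$, with empirical distribution $m$. Let $\mu,\nu$ be the distributions of $u,v$. Let $P,Q$ be the probabilities of $x=\mathbf1$ and $x=\mathbf0$. Let $G_i$ be the probability that the committee is split and $f=i$. The corresponding sets of votes are closed under complementation and have $2^{k-1}-2$ and $2^{k-1}$ elements. By (F2),

$$G_0,G_1\ge g:=(2^{k-1}-2)\sqrt{PQ}.$$

Fix $e$. Let $\alpha$ and $\beta$ be the probabilities of choosing it after $f=1$ and $f=0$. The matrix $B_{uv}=m(u,v,e)$ equals $\mu_u\nu_vH_{uv}$, where

$$H_{uv}=\beta+(\alpha-\beta)(G_1+uP+vQ)\ \ge\ \alpha G_1+\beta G_0\ \ge\ g\max(\alpha,\beta).$$

Direct expansion gives

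$$\det B=-\mu_0\mu_1\nu_0\nu_1(\alpha-\beta)^2PQ.$$

This can be nonzero, so $\Gamma\not\preceq\Gamma'$.

For each $e$ of positive probability, replace $B$ by $\bar B$, and retain the conditional distribution of the votes. This gives some $m'\in\mathcal M(\Gamma')$. The margins of $B$ satisfy

$$r_0r_1c_0c_1\ge\mu_0\mu_1\nu_0\nu_1\,g^4\max(\alpha,\beta)^4.$$

If $\det B=0$, this value of $e$ contributes nothing to $\chi^2(m,m')$. Otherwise, by (F1) and (F3), its contribution is at most

$$m(e)\,\mu_0\mu_1\nu_0\nu_1\frac{(PQ)^2}{g^4}\le\frac{m(e)}{16(2^{k-1}-2)^4}.$$

Summing over $e$ gives $\chi^2(m,m')\le(2^k-4)^{-4}$. Since the profile was arbitrary, both assertions follow from Theorem 3. ∎

### B.7 Proposition 5

By Lemma 1, some table $E$ of $\Gamma'$ has nonzero determinant under some profile of $\Gamma$. Let it be defined by histories $h_0,h_1$ and action $b$ at move $r$. Divide the moves preceding $r$ in $\Gamma'$ into the set $C$ where $h_0,h_1$ agree and the set $U$ where they differ. By Theorem 1, $C$ does not $d$-separate $r$ from $U$ in the IOD of $\Gamma$.

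Give the name $0$ to $b$ and to the actions in $h_0$. Give the name $1$ to the actions of $h_1$ at moves in $U$. Name the rest arbitrarily. Lemma 4 supplies $m\in\mathcal M(\Gamma)$ with

$$m(E_{01})=m(E_{10})=0,\qquad m(E_{00}),\,m(E_{11})\ge2^{-n-1}.$$

If $d(m,m')<2^{-n-2}$, both diagonal cells have $m'$-probability above $2^{-n-2}$, and both other cells have less. Then $D_E(m')>0$, so $m'\notin\mathcal M(\Gamma')$. This proves the lower bound.

For the upper bound, use $\Gamma^A$ and $\Gamma^B$ from Section 2 with $k=n-1$ separate voters. ∎

### B.8 Proposition 6

**Lower bound.** For a move $r$, let $C$ be the set of moves it observes in $\Gamma'$, and let $U$ contain its other predecessors in $\Gamma'$. If $C$ $d$-separated $r$ from $U$ in the IOD of $\Gamma$ for every $r$, then Theorem 1 and Lemma 1 would give $\Gamma\preceq\Gamma'$. So Lemma 4 applies for some $r$. Let $j$ and $m$ be the move and distribution it provides.

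Take any $m'\in\mathcal M(\Gamma')$. Under $m'$, the actions $a_j$ and $a_r$ are independent given $a_C$. We compare the marginals of $m$ and $m'$ on $(a_C,a_j,a_r)$.

Fix a value of $a_C$ with probability $w>0$ under $m$ and $w'$ under $m'$. The distribution $m$ divides its mass equally between two cells that differ in both $a_j$ and $a_r$. Let $s\ge s'$ be the values of $\min(m,m')$ on these cells.

The $m'$-masses of the cells have the form $w'\alpha_0\beta_0$ and $w'\alpha_1\beta_1$, with $\alpha_0+\alpha_1\le1$ and $\beta_0+\beta_1\le1$. By Cauchy–Schwarz, $\sqrt s+\sqrt{s'}\le\sqrt{w'}$. Hence $w'\ge s+3s'$. Also $w\ge2s$, so

$$s+s'\le(w+w')/3.$$

Summing over values of $a_C$, the marginals satisfy $\sum\min(m,m')\le2/3$. Their total variation distance is $1-\sum\min(m,m')$, so $d(m,m')\ge1/3$.

**Upper bound.** Take $2q+1$ players, each with one binary move. In $\Gamma$, the moves $x_0,\dots,x_q$ are simultaneous. Each move $y_i$, $1\le i\le q$, observes only $x_{i-1}$ and $x_i$.

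In $\Gamma'$, the $y_i$ come first, each observing its predecessors. Then $x_0$ and $x_q$ each observe only $y=(y_1,\dots,y_q)$. The remaining moves observe everything before them. If $n$ is even, add to both games a last player who observes everything.

Thus $\mathcal M(\Gamma')$ consists of the distributions under which $x_0$ and $x_q$ are independent given $y$. Fair bits $x_i$ with $y_i=x_{i-1}+x_i$ modulo two violate this condition, so $\Gamma\not\preceq\Gamma'$.

Fix $m\in\mathcal M(\Gamma)$. For each $y$, let $B^y$ be the matrix $m(x_0,x_q,y)$, and let $w_y$ be its mass. We have

$$B^y=\Delta_0H_1\Delta_1\cdots H_q\Delta_q.$$

Here $\Delta_i$ is the diagonal matrix of the probabilities of $x_i$, and $H_i$ lists the probabilities of $y_i$ given $(x_{i-1},x_i)$. Since $\det\Delta_i\le1/4$ and $|\det H_i|\le1$, we obtain $|\det B^y|\le4^{-q-1}$.

Put $\lambda=2^{-q/2}$. We replace each $B^y$ by a nonnegative singular matrix $R^y$, and call $\sum_{i,j}(B^y_{ij}-R^y_{ij})^+$ the *loss*.

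If $w_y>\lambda$, take $R^y=\bar B^y$. This preserves mass. By (F1), the combined loss at these values is at most $2^q\cdot2\cdot4^{-q-1}/\lambda=\lambda/2$.

Let $W$ be the total mass of the remaining values of $y$. Each has mass at most $\lambda$, so we can select a group of them with total mass $W_1\in[W/3-\lambda,\,W/3]$.

- For $y$ in this group, replace each entry of $B^y$ by its row sum. The mass doubles and there is no loss.
- For the other remaining $y$, keep only the heavier row and scale it down to mass $w_y/2$. The loss is $w_y/2$.

These matrices have total mass $2W_1+(W-W_1)/2\le W$. Their total loss is $(W-W_1)/2\le W/3+\lambda/2$.

Altogether, the $R^y$ have positive total mass at most one and loss at most $1/3+\lambda$. Scaling them up to total mass one cannot increase the loss, which then equals total variation distance. By (F3), we obtain $m'\in\mathcal M(\Gamma')$ with $d(m,m')\le1/3+\lambda$. ∎

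### B.9 Proposition 7

Write $a_x(z)=p-\varepsilon xq$ and $b_y(z)=q+\varepsilon yp$. The linear map $(a_x,b_y)$ has determinant $J_{xy}=1+\varepsilon^2xy$.

An outcome is determined by $(x,y,z)$. Describe a distribution $m$ by the four measures $\nu_{xy}=m(x,y,\cdot)$ on $\mathbb R^2$. Put $\nu=\sum\nu_{xy}$ and $f_{xy}=d\nu_{xy}/d\nu$. Then $m\in\mathcal M(\Gamma'_\varepsilon)$ exactly when $x$ and $y$ are independent given $z$, that is, when $\det f=0$ holds $\nu$-almost everywhere.

A profile of $\Gamma_\varepsilon$ is described by finite measures $\mu_x$ and $\lambda_y$ on $\mathbb R$, giving each player's joint distribution of slope and intercept. The measure $\nu_{xy}$ is the image of $\mu_x\otimes\lambda_y$ under $(a_x,b_y)^{-1}$.

1. **Discrete profiles.** If the intercepts have countable support, so does $\nu$, and
$$\nu_{xy}(\{z\})=\mu_x(\{a_x(z)\})\,\lambda_y(\{b_y(z)\}).$$
This matrix is singular at every $z$, so the profile is reproduced.

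2. **Positive deficiency.** For a nonnegative matrix $B$, put $\psi(B)=|\det B|/\sum B_{xy}$, with $\psi(0)=0$. This function is homogeneous of degree one and $2$-Lipschitz in the $\ell^1$ norm. Hence $\Lambda(m)=\int\psi(f)\,d\nu$ can be computed using densities with respect to any dominating measure, and
$$|\Lambda(m)-\Lambda(m')|\le4\,d(m,m').$$
Also, $\Lambda$ vanishes on $\mathcal M(\Gamma'_\varepsilon)$.

   Choose fair slopes and independent standard normal intercepts, with density $\varphi$. Then $\nu_{xy}$ has Lebesgue density $\frac14J_{xy}\varphi(a_x(z))\varphi(b_y(z))$. Since $J_{00}J_{11}-J_{01}J_{10}=\varepsilon^2$, the determinant is positive everywhere. Thus $\delta\ge\Lambda(m)/4>0$.

3. **Smoothing an arbitrary profile.** Let $\varphi_\sigma$ be the centered normal density with variance $\sigma^2$. Put $k_{xy}(z)=\varphi_\sigma(a_x(z))\varphi_\sigma(b_y(z))$. By linearity of $a_x$ and $b_y$,
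$$(k_{xy}*\nu_{xy})(z)=(\varphi_\sigma*\mu_x)(a_x(z))\,(\varphi_\sigma*\lambda_y)(b_y(z)).$$
Consequently, at every $z$,
$$(k_{00}*\nu_{00})(k_{11}*\nu_{11})=(k_{01}*\nu_{01})(k_{10}*\nu_{10}).\tag{4}$$
Since $a_0^2+a_1^2+b_0^2+b_1^2=(2+\varepsilon^2)|z|^2$,
$$k:=\sqrt{k_{00}k_{11}}=\sqrt{k_{01}k_{10}}=\frac1{2\pi\sigma^2}\exp\left(-\frac{(2+\varepsilon^2)|z|^2}{4\sigma^2}\right).$$
The integral of $k$ is $\kappa=2/(2+\varepsilon^2)$. The integral of $k_{xy}$ is $1/J_{xy}\le1$.

4. **Removing the smoothing.** Fix a constant $c>0$. Cauchy–Schwarz, followed by (4) and the arithmetic–geometric mean inequality, gives
$$k*\bigl(\sqrt{f_{00}f_{11}}\,\nu\bigr)\le\sqrt{(k_{00}*\nu_{00})(k_{11}*\nu_{11})}\le\frac c2\,k_{01}*\nu_{01}+\frac1{2c}\,k_{10}*\nu_{10}.$$
Integrate the two outer expressions against a nonnegative continuous function of compact support, and let $\sigma\to0$. Each kernel concentrates at the origin with its total mass unchanged. We obtain the inequality of measures
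$$\kappa\sqrt{f_{00}f_{11}}\,\nu\le\Bigl(\frac c2f_{01}+\frac1{2c}f_{10}\Bigr)\nu.$$
The corresponding inequality of densities holds almost everywhere, simultaneously for all rational $c>0$. Taking the infimum over $c$ gives $\kappa^2f_{00}f_{11}\le f_{01}f_{10}$. Exchanging the two diagonals in the argument gives $\kappa^2f_{01}f_{10}\le f_{00}f_{11}$.

5. **The imitating profile.** The entries of $f$ sum to one, so each diagonal product is at most $1/4$. By step 4,
$$|\det f|\le(1-\kappa^2)/4\le\varepsilon^2/4$$
almost everywhere. In $\Gamma'_\varepsilon$, let the seller draw $z$ from $\nu$, and let each player draw a slope from the corresponding margin of $f(z)$. By (F1), the resulting distribution $m'$ satisfies
$$d(m,m')=\int2|\det f|\,d\nu\le\varepsilon^2/2.\qquad∎$$
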